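# On the timing of feedback in a linear model of learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When synapses receive gradients only at sparse random times, the variance of learning diverges below a critical arrival rate. That rate has been computed for independent Poisson arrivals, and it has been suggested that temporal structure and correlations would raise it. We test this suggestion in a linear model with $N$ synapses and an arbitrary input covariance. Arrivals are Poisson given their rates, which may vary in any externally imposed way that preserves each synapse's average rate. If a reversible finite Markov chain sets the rates, the critical rate cannot fall. In general it can: for a suitable input covariance, a traveling wave of feedback divides it by $(\frac14+o(1))\log N$. This is optimal, including the constant, when no two synapses are updated at the same instant. With simultaneous updates the factor is at most $(\frac1\pi+o(1))\log N$, and for circulant covariances it is at most 2.

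## 1 Introduction

A synapse that rarely hears about its gradient must take large steps to keep pace with gradient flow. Vastola (2026) showed that these steps can make the variance of learning diverge while its mean converges. In his model each synapse has its own Poisson clock, and stability requires the clock rate to exceed a critical value $\rho_c$, which he computed for diagonal and circulant input covariances. He set aside temporal structure and correlations between synapses, expecting that they would aggravate the instability.

Here we ask whether independent clocks really are the best case. Fix the task, the size of an update, and the average amount of feedback that each synapse receives. How much stability can be gained by changing only *when* that feedback is likely to arrive?

The answer matters in two ways. It decides whether $\rho_c$ constrains the amount of feedback a circuit needs, or only one way of delivering it. It also decides whether rhythms and waves in learning signals can be useful for stability at all.

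We answer the question for mean-square stability in the linear model, with arrivals that are Poisson given externally imposed rates. Modulation by a reversible finite Markov chain never helps. A traveling wave can help, and for arrivals that occur one at a time the largest possible gain is $\frac14\log N+O(\log\log N)$. Most of the work lies in the upper bound, which holds for every input covariance and every such schedule.

Section 2 defines the model. Section 3 treats Markov modulation, Section 4 constructs the wave, and Section 5 bounds what any schedule can achieve. The appendices contain the proofs.

## 2 Gradient arrivals can be structured

We use the linear model of Vastola (2026), with time measured in units of the inverse learning rate. The weights $w\in\mathbb R^N$ have loss $\frac12(w-w^*)^TS(w-w^*)$, where the input covariance $S\neq0$ is positive semidefinite. Between arrivals, $\dot w=-\gamma w$ with $\gamma\ge0$. An arrival at synapse $j$ produces the update

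$$w_j\to w_j+\frac1\rho\big([S(w^*-w)]_j+\xi\big),$$

where $\xi$ is observation noise and $\rho>0$ is the average arrival rate.

**Modulated arrivals assumption.** A *schedule* $u$ assigns to each nonempty set $A$ of synapses a nonnegative, locally integrable function $u_A(t)$. These functions may be random and arbitrarily dependent, but they are generated without reference to the weights or arrivals. Given $u$, events of type $A$ form independent Poisson processes with intensities $\rho u_A(t)$, so arrivals are doubly stochastic (Cox, 1955). At an event of type $A$, all synapses in $A$ update simultaneously. We fix the average feedback by requiring

$$\lim_{t\to\infty}\frac1t\,\mathbb E\int_0^t u_j(t')\,dt'=1,\qquad u_j:=\sum_{A\ni j}u_A. \tag{1}$$

A schedule is *asynchronous* if it uses only singletons. Asynchronous schedules include shared bursts, oscillations and waves. Independent Poisson arrivals are the asynchronous schedule with $u_j\equiv1$.

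**Stability.** Write $S_{jk}=v_j^Tv_k$, where $v_j\in\mathbb R^d$ and $d=\operatorname{rank}S$. Define

$$V_A:=\sum_{j\in A}v_jv_j^T,\qquad W:=\sum_{j=1}^Nv_jv_j^T .$$

The eigenvalues $s_q$ of $W$ are the nonzero eigenvalues of $S$.

Take two runs $w,w'$ with the same arrivals and observation noise, and let $y=\sum_j(w_j-w_j')v_j$. Then $|y|^2$ is the mean squared difference of their outputs. An event of type $A$ maps $y$ to $(I-V_A/\rho)y$, so $C=\mathbb E[yy^T\mid u]$ obeys

$$\dot C=\sum_Au_A(t)\Big[-V_AC-CV_A+\frac1\rho V_ACV_A\Big]-2\gamma C . \tag{2}$$

For independent Poisson arrivals, this is the homogeneous part of Vastola's covariance equation, which is the part that determines his thresholds. Take $C(0)=I$ and set

$$\Lambda:=\limsup_{t\to\infty}\frac1t\log\mathbb E\operatorname{tr}C(t).$$

Learning is *stable* if $\Lambda<0$. The exponent $\Lambda$ is nonincreasing in $\rho$, and we write $\rho_c^u$ for the infimum of the stable rates.

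For independent Poisson arrivals we write $\rho_c$, or $\rho_c(\gamma)$. It is a maximum over nonzero symmetric matrices (Appendix A):

$$\boxed{\ \rho_c=\max_{\Phi}\ \frac{\sum_j(v_j^T\Phi v_j)^2}{2\operatorname{tr}[(W+\gamma I)\Phi^2]}\ } \tag{3}$$

This is a continuous-time version of a formula of Mulayoff & Michaeli (2024). We call $\rho_c/\rho_c^u$ the *gain* of the schedule.

**Useful intuition.** Suppose $S$ is diagonal, with nonzero entries $s_j$. Then

$$C_{jj}(t)=\exp\Big[\Big(\frac{s_j^2}{\rho}-2s_j\Big)\int_0^tu_j\,dt'-2\gamma t\Big].$$

Jensen's inequality and Eq. 1 give $\rho_c^u\ge\rho_c$ for every schedule. Any gain must therefore come from interactions between synapses.

## 3 Reversible modulation cannot improve stability

Suppose that a fluctuating network state sets the rates. We model this state as a stationary, irreducible, finite Markov chain $z(t)$, with transition rates $Q_{zz'}$, stationary law $\nu$, and fluxes $J_{zz'}=\nu_zQ_{zz'}$. Its entropy production rate (Schnakenberg, 1976) is

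$$\Sigma:=\sum_{z<z'}(J_{zz'}-J_{z'z})\log\frac{J_{zz'}}{J_{z'z}} .$$

It vanishes exactly when the chain is reversible.

**Theorem 1.** *Suppose that each $u_A(t)$ is a function of $z(t)$ and that $\Sigma<\infty$. Then, for every $S$ and $\gamma$,*

$$\boxed{\ \rho_c^u(\gamma)\ \ge\ \rho_c\big(\gamma+\Sigma/8\big)\ }$$

Setting $\Sigma=0$ confirms Vastola's expectation for reversible chains, with any pattern of simultaneous arrivals. More generally, modulation is worth no more than an extra weight decay of $\Sigma/8$. The proof is in Appendix A.

## 4 A traveling wave of feedback can improve stability

Theorem 1 suggests looking at strongly irreversible schedules, such as a wave that visits the synapses in a fixed order.

**Theorem 2.** *For every $\gamma\ge0$ and all sufficiently large $N$, there are an $N\times N$ input covariance and a deterministic, periodic, asynchronous schedule such that*

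$$\boxed{\ \frac{\rho_c}{\rho_c^u}\ \ge\ \frac14\log N-O(\log\log N)\ }$$

Here and below, implied constants are absolute. The proof is in Appendix B.

**Useful intuition.** The example has one strong synapse, which amplifies variance along a direction $e_1$ of the plane. The other $N-1$ synapses are weak. Their vectors $v_j$ point along

$$n(r):=(\operatorname{sech}r,\ \tanh r)^T$$

at finely and evenly spaced values of $r$. Their total curvature along $e_1$ is about $\int\operatorname{sech}^2r\,dr=2$. With independent arrivals, they can therefore offset a variance growth rate of at most about 4.

Now activate them in order of increasing $r$. The mean error approximately follows $dy/dr=-nn^Ty$, which has the solution

$$y(r)=(1-\tanh r,\ \operatorname{sech}r)^T. \tag{4}$$

This curve runs along a semicircle from $e_1$ to the origin, so one sweep erases the mean error. What remains is Poisson noise, with relative variance about $1/N$. The same feedback now offsets a growth rate of about $\log N$ in place of 4.

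## 5 The improvement is at most logarithmic

The wave uses two dimensions and one strong synapse. A schedule could also exploit many dimensions, many time scales, and interactions among strong synapses. For asynchronous arrivals, none of these improves the leading term.

### 5.1 Stability given an arbitrary input covariance

**Theorem 3.** *Let $N\ge3$. For every $S$, every $\gamma\ge0$ and every asynchronous schedule,*

$$\frac{\rho_c}{\rho_c^u}\le\frac14\log N+\frac12\log\log N+O(1).$$

*If simultaneous arrivals are allowed, then*

$$\frac{\rho_c}{\rho_c^u}\le\frac1\pi\big(\log N+\log\log N\big)+O(1).$$

Together with Theorem 2, this gives our main result. For each $\gamma\ge0$,

$$\boxed{\ \sup_{S,\ \text{asynchronous }u}\ \frac{\rho_c}{\rho_c^u}=\frac14\log N+O(\log\log N)\ }$$

The proof (Appendix C) follows a potential close to $\operatorname{tr}(\Phi^2\log C)$, where $\Phi$ maximizes Eq. 3. We bound each synapse's contribution to its growth from below by a quantity that does not depend on $C$. The order of activation then drops out.

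No such bound holds for the damping terms of Eq. 2 alone, as the wave illustrates. But damping comes with noise from the same arrivals, and a small fraction of that noise limits the damping to a logarithm. The plain potential gives the constant $1/\pi$. A correction involving nearby eigenvalues of $C$ gives $1/4$.

### 5.2 Stability given a circulant input covariance

The same method gives a bound with no logarithm.

**Theorem 4.** *For every $S$, every $\gamma\ge0$ and every schedule, including those with simultaneous arrivals,*

$$\boxed{\ \rho_c^u\ \ge\ \frac1{4N}\sum_q\frac{s_q^2}{s_q+\gamma}\ }$$

For circulant $S$, Vastola (2026) found $\rho_c=\frac1{2N}\sum_qs_q^2/(s_q+\gamma)$, so the gain in that case is at most 2. Half of his circulant expression is also a necessary rate for every other input covariance.

## 6 Discussion

The critical rate for independent arrivals is not a hard floor. It is nevertheless a robust estimate of the feedback that a linear learner needs. Externally modulating Poisson rates can lower it by at most a logarithmic factor, and a wave attains that order.

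**Connection to analyses of stochastic gradient descent.** Wu et al. (2018), Ma & Ying (2021) and Mulayoff & Michaeli (2024) analyze mean-square stability with independently drawn batches. There a single self-adjoint operator governs the second moment, whereas Eq. 2 involves a time-ordered product of noncommuting operators. Work on sampling without replacement shows that such orderings are delicate (Recht & Ré, 2012; Lai & Lim, 2020). We know of no earlier sharp bound on how far modulated sampling rates can move a stability threshold.

**Connection to other time-dependent systems.** For scalar diffusion equations, temporal variation in the growth coefficient cannot lower the principal exponent (Hutson et al., 2001). Speidel et al. (2016) argue for the analogous statement for epidemics on temporal networks. Testing a positive solution against $\sum_i\phi_i^2\log c_i$, as in Picone's identity, is a classical way to prove such comparisons. Our potential is a matrix version of that test, and Theorem 2 shows that the matrix version must lose a logarithm. The wave was suggested by the Cauchy–Schwarz argument behind the quantum union bound, which also involves a factor 4 (Gao, 2015; O'Donnell & Venkateswaran, 2021).

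**Speculation regarding waves of feedback.** Hippocampal theta oscillations and striatal dopamine signals can both travel as waves (Lubenov & Siapas, 2009; Hamid et al., 2021). Our example shows that a wave crossing smoothly tuned inputs can stabilize learning without additional feedback. It does not show that biological waves do so, and our unoptimized construction requires very large $N$.

**Limitations and future work.** We have treated only mean-square stability in the linear model, without pooling or gradient averaging. The conditional Poisson assumption is essential. If a single synapse with input variance $s$ is updated at exactly regular intervals, each interval multiplies $|y|$ by $|1-s/\rho|e^{-\gamma/\rho}$. This is below one for every $\rho$ once $\gamma\ge s/e$.

Two constants remain undetermined. With simultaneous arrivals, we place the coefficient of $\log N$ only between $1/4$ and $1/\pi$. For circulant covariances, we do not know whether the factor 2 can be replaced by 1.

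### AI use statement

This paper, including its proofs, was written by an AI system. No result relies on numerical experiments.

## Appendix A. Analysis of independent and Markov-modulated arrivals

Throughout the appendices, $\|\cdot\|$ is the operator norm, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices.

Without its $1/\rho$ term, Eq. 2 has solutions of the form $UC(0)U^T$ with $U$ invertible. Expanding in that term gives a series of positive semidefinite matrices whenever $C(0)\succeq0$. Hence the flow preserves the positive semidefinite cone, $C(0)=I$ implies $C(t)\succ0$, and $\Lambda$ is nonincreasing in $\rho$.

### A.1 Derivation of Eq. 3

With constant rates, the right side of Eq. 2 is a self-adjoint operator $\mathcal G$ applied to $C$. If $0\preceq\Phi\preceq I$ and $\Phi\neq0$, cone preservation and Jensen's inequality for the spectral measure give

$$\langle I,e^{t\mathcal G}I\rangle\ge\langle\Phi,e^{t\mathcal G}\Phi\rangle\ge\langle\Phi,\Phi\rangle\exp\Big(t\,\frac{\langle\Phi,\mathcal G\Phi\rangle}{\langle\Phi,\Phi\rangle}\Big). \tag{5}$$

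For independent Poisson arrivals,

$$\langle\Phi,\mathcal G\Phi\rangle=\frac1\rho\sum_j(v_j^T\Phi v_j)^2-2\operatorname{tr}[(W+\gamma I)\Phi^2].$$

Replacing $\Phi$ by $(\Phi^2)^{1/2}$ cannot decrease this expression, so the top eigenvalue of $\mathcal G$ is attained at some $\Phi\succeq0$. By Eq. 5, that eigenvalue equals $\Lambda$. It is negative exactly when $\rho$ exceeds the maximum in Eq. 3, which may likewise be taken over $\Phi\succeq0$.

### A.2 Proof of Theorem 1

We take a geometric mean of path weights, an idea from Kingman (1961). Let $\mathcal G_z$ be the generator of Eq. 2 in state $z$. A path $\omega$ on $[0,t]$, with states $z_0,\dots,z_m$ and holding times $t_0,\dots,t_m$, has density

$$P(\omega)=\nu_{z_0}\prod_{k<m}Q_{z_kz_{k+1}}\ \prod_{k\le m}e^{t_kQ_{z_kz_k}}.$$

Along this path,

$$\operatorname{tr}C(t)=Z(\omega):=\langle I,e^{t_m\mathcal G_{z_m}}\cdots e^{t_0\mathcal G_{z_0}}I\rangle\ge0.$$

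Self-adjointness implies that the reversed path $\bar\omega$ has the same value of $Z$. Therefore

$$\mathbb E\operatorname{tr}C(t)=\int Z(\omega)\,\frac{P(\omega)+P(\bar\omega)}2\,d\omega\ \ge\ \int Z(\omega)\sqrt{P(\omega)P(\bar\omega)}\,d\omega .$$

The last integral is the Dyson series for $\langle\sqrt\nu\otimes I,\,e^{t\mathcal H}(\sqrt\nu\otimes I)\rangle$, where $\mathcal H$ acts on tuples of symmetric matrices by

$$(\mathcal HX)_z=(\mathcal G_z+Q_{zz})X_z+\sum_{z'\ne z}\sqrt{Q_{zz'}Q_{z'z}}\,X_{z'} .$$

This operator is self-adjoint, and its semigroup preserves positive semidefinite tuples. The argument for Eq. 5, with test vector $\sqrt\nu\otimes\Phi$ and $\Phi\succeq0$, gives

$$\Lambda\operatorname{tr}\Phi^2\ge\sum_z\nu_z\langle\Phi,\mathcal G_z\Phi\rangle-\operatorname{tr}\Phi^2\sum_{z<z'}\big(\sqrt{J_{zz'}}-\sqrt{J_{z'z}}\big)^2 .$$

The last sum is at most $\Sigma/4$, because $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. Also,

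$$\operatorname{tr}(\Phi V_A\Phi V_A)=\sum_{j,k\in A}(v_j^T\Phi v_k)^2\ge\sum_{j\in A}(v_j^T\Phi v_j)^2. \tag{6}$$

Using Eq. 1, we obtain

$$\Lambda\operatorname{tr}\Phi^2\ge\frac1\rho\sum_j(v_j^T\Phi v_j)^2-2\operatorname{tr}\big[(W+(\gamma+\Sigma/8)I)\Phi^2\big].$$

By Eq. 3, $\Lambda<0$ requires $\rho>\rho_c(\gamma+\Sigma/8)$. ∎

## Appendix B. More details on the traveling wave

We prove Theorem 2. Put $\ell=\log N$. Replacing $(S,\gamma,u(t))$ by $(\kappa S,\kappa\gamma,u(\kappa t))$ multiplies both thresholds by $\kappa$. We may therefore assume that $0\le\gamma\le1/\ell$.

**Construction.** Divide $[-2\ell,2\ell]$ into $N-1$ cells of width $\delta=4\ell/(N-1)$, with midpoints $r_1<\dots<r_{N-1}$. Set

$$v_j=\sqrt\delta\,n(r_j)\quad(j<N),\qquad v_N=\ell^{-1/2}e_1 .$$

The schedule has period 1. Within a period, $u_j=N$ on $[(j-1)/N,\,j/N)$ and $u_j=0$ elsewhere.

**Independent arrivals.** Since $\operatorname{sech}^2$ is unimodal with integral 2 and maximum 1, we have $\sum_{j<N}\delta\operatorname{sech}^2r_j\le2+\delta$. Taking $\Phi=e_1e_1^T$ in Eq. 3 gives

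$$\rho_c\ge\frac1{2\ell^2(2+\delta+2/\ell)} . \tag{7}$$

It remains to show that the wave is stable at a much smaller rate. Weight decay only multiplies $C$ by $e^{-2\gamma t}$, so for this purpose we may take $\gamma=0$.

**Mean dynamics during a sweep.** Let $U$ be the propagator of $dy/dr=-nn^Ty$ from $-2\ell$ to $2\ell$. All forward propagators of this equation are contractions.

On $[-2\ell,-\ell]$ we have $\|nn^T-e_2e_2^T\|=\operatorname{sech}r\le2e^r$. Comparing with the flow of $-e_2e_2^T$ by Duhamel's formula gives

$$|Ue_2|\le e^{-\ell}+2e^{-\ell}=3/N.$$

The function in Eq. 4 satisfies $n^Ty=\operatorname{sech}r$ and $dy/dr=-n\operatorname{sech}r$, so it is a solution. It equals $\operatorname{sech}r\,(e^{-r},1)^T$. Hence

$$U(e^{2\ell}e_1+e_2)=e^{-2\ell}e_1+e_2,$$

which gives $|Ue_1|\le3/N^2$. Thus $\|U\|\le5/N$.

The actual mean propagator for the first $N-1$ slots is

$$U_N=e^{-v_{N-1}v_{N-1}^T}\cdots e^{-v_1v_1^T}.$$

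It arises by freezing $n$ at the midpoint of each cell. Since $\|(nn^T)'\|=\operatorname{sech}r$, Duhamel's formula gives $\|U_N-U\|\le\delta\int\operatorname{sech}r\,dr=\pi\delta$. Therefore $\|U_N\|=O(\ell/N)$.

**Noise during a sweep.** Assume $\delta\le\rho$, and let $C_0$ be the covariance at the start of a period. During slot $j<N$,

$$\frac d{dt}\operatorname{tr}C=-(2-\delta/\rho)\,u_j\,v_j^TCv_j .$$

It follows that $\sum_{j<N}\int u_j\,v_j^TCv_j\,dt\le\operatorname{tr}C_0$ over the sweep. The $1/\rho$ term of Eq. 2 injects trace at rate $(\delta/\rho)\,u_j\,v_j^TCv_j$, and the mean dynamics cannot increase that trace. By Duhamel's formula, the sweep ends with

$$\operatorname{tr}C\le\big(\|U_N\|^2+\delta/\rho\big)\operatorname{tr}C_0 .$$

**Stability.** In the last slot, $\frac d{dt}\operatorname{tr}C\le u_N|v_N|^4\rho^{-1}\operatorname{tr}C$. A full period therefore multiplies the trace by at most

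$$\big(\|U_N\|^2+\delta/\rho\big)\exp\frac1{\ell^2\rho}.$$

Choose $\rho=[\ell^2(\ell-5\log\ell)]^{-1}$, which is positive and exceeds $\delta$ for large $N$. The first factor is $O(\ell^4/N)$ and the second equals $N/\ell^5$. Their product is below one for large $N$, so this rate is stable. With Eq. 7,

$$\frac{\rho_c}{\rho_c^u}\ge\frac{\ell-5\log\ell}{4+2\delta+4/\ell}=\frac\ell4-O(\log\ell).\qquad∎$$

## Appendix C. More details on the logarithmic bound

### C.1 A logarithmic potential

Fix a nonzero symmetric matrix $\Phi$ and a number $K\ge1$. Define

$$h(\tau)=\begin{cases}\tau/(1+\tau),&1/K\le\tau\le K,\\ 1/2,&\text{otherwise.}\end{cases}$$

Then $h(\tau)+h(1/\tau)=1$ and $0<2h\le1+\mathbf 1_{[1,K]}$. For $C\succ0$ and symmetric $X$, put

$$\mathcal D_C[X]:=2\int_0^\infty\operatorname{tr}\big[h(\tau C^{-1})\,\Phi(C+\tau I)^{-1}X(C+\tau I)^{-1}\Phi\big]\,d\tau .$$

For $K=1$, this is the derivative of $\operatorname{tr}(\Phi^2\log C)$. The construction below uses the exponential representation of Aronszajn & Donoghue (1956). The weight $\tau/(1+\tau)$ was suggested by a quadratic analogue of the integral formula of Frenkel (2023). Neither result is needed for the proofs.

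Components are always taken in an orthonormal eigenbasis of $C$, whose eigenvalues are $c_i$.

**Lemma 1.** *There is a $C^1$ function $F$ on positive definite matrices whose derivative at $C$ is $\mathcal D_C$. It satisfies*

$$F(I)=0,\qquad F(C)\le\operatorname{tr}\Phi^2\,\log\operatorname{tr}C,\qquad \mathcal D_C[C]=\operatorname{tr}\Phi^2 .$$

*Proof.* Define

$$\lambda(x)=\int_0^\infty\Big(\frac1{1+\tau}-\frac1{x+\tau}\Big)h(\tau)\,d\tau,\qquad g(x,c)=\log c+\lambda(x/c).$$

The function $\lambda$ is smooth and increasing, with $\lambda(1)=0$. Substituting $\tau\to1/\tau$ gives

$$\frac d{dx}\big[\lambda(x)-\lambda(1/x)\big]=\int_0^\infty\frac{h(\tau)+h(1/\tau)}{(x+\tau)^2}\,d\tau=\frac1x .$$

So $g$ is symmetric and increasing in both arguments, with $g(x,x)=\log x$. Set

$$F(C)=\sum_{i,k}g(c_k,c_i)\,\Phi_{ik}^2 .$$

This does not depend on the choice of eigenbasis. The first two properties follow immediately, and $F(rC)=F(C)+\operatorname{tr}\Phi^2\log r$.

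If $g$ were a symmetric polynomial, $F$ would be a linear combination of terms $\operatorname{tr}(C^a\Phi C^b\Phi)$. The product rule would give its derivative in direction $X$ as

$$2\sum_{i,k,l}\Phi_{ik}X_{kl}\Phi_{li}\,\frac{g(c_k,c_i)-g(c_l,c_i)}{c_k-c_l},$$

with the quotient read as a derivative when $c_k=c_l$. Our $g$ is a $C^1$ limit of symmetric polynomials on any compact square in $(0,\infty)^2$. The divided differences converge uniformly, so $F$ is $C^1$ and the formula still holds. The quotient equals

$$\int_0^\infty\frac{h(\tau/c_i)}{(c_k+\tau)(c_l+\tau)}\,d\tau ,$$

which identifies the derivative as $\mathcal D_C[X]$. Differentiating $F(rC)$ at $r=1$ gives the third property. ∎

For a vector $v\ne0$ we use the notation

$$m=v^TCv,\qquad\psi=\Phi v,\qquad a(\tau)=\Phi(C+\tau I)^{-1}v,\qquad b(\tau)=\Phi C(C+\tau I)^{-1}v .$$

Note that $b=\psi-\tau a$. For $V=vv^T$,

$$\mathcal D_C[VCV]=m\sum_i\int_0^\infty2h(\tau/c_i)\,a_i^2\,d\tau,\qquad
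\mathcal D_C[VC+CV]=\sum_i\int_0^\infty4h(\tau/c_i)\,a_ib_i\,d\tau . \tag{8}$$

### C.2 Noise raises the potential

**Lemma 2.** *Let $C\succ0$.*

*(a) If $V=vv^T$, then $\mathcal D_C[VCV]\ge\frac{K-1}{K+1}(v^T\Phi v)^2$.*

*(b) If $K=1$ and $V$ is any symmetric matrix, then $\mathcal D_C[VCV]\ge\frac\pi4\operatorname{tr}(\Phi V\Phi V)$.*

*Proof of (a).* We may assume $K>1$. Let $\beta=(K-1)/(K+1)$, and let $f(\tau)=2\tau/(1+\tau)^2$ on $[1/K,K]$, with $f=0$ elsewhere. Then $f(\tau)=f(1/\tau)$, and direct integration gives

$$\int_0^\infty\frac{f(\tau)}\tau\,d\tau=2\beta,\qquad\int_0^\infty\frac{f(\tau)^2}{2h(\tau)}\,d\tau=\beta .$$

Put $\theta(x)=\int_0^\infty f(\tau)(x+\tau)^{-1}d\tau$. Substituting $\tau\to1/\tau$ in $\theta(1/x)$ shows that

$$\theta(x)+\theta(1/x)=\int_0^\infty f(\tau)\Big[\frac1{x+\tau}+\frac x{\tau(x+\tau)}\Big]d\tau=2\beta .$$

Since $\Phi$ is symmetric,

$$\beta\,v^T\Phi v=\sum_{i,k}v_i\Phi_{ik}v_k\,\theta(c_k/c_i)=\sum_i\int_0^\infty v_i\,f(\tau/c_i)\,a_i(\tau)\,d\tau ,$$

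where $v_i$ here denotes a component of $v$. By Cauchy–Schwarz,

$$\beta^2(v^T\Phi v)^2\le\Big(\sum_iv_i^2\int_0^\infty\frac{f(\tau/c_i)^2}{2h(\tau/c_i)}\,d\tau\Big)\Big(\sum_i\int_0^\infty2h(\tau/c_i)\,a_i^2\,d\tau\Big).$$

The first factor equals $\beta\sum_ic_iv_i^2=\beta m$. The claim follows from Eq. 8.

*Proof of (b).* We use analyticity in a strip, following the approach to trace inequalities of Sutter et al. (2017). The Fourier transform of $\operatorname{sech}^2$ gives, for $x,x'>0$,

$$\int_0^\infty\frac{d\tau}{(x+\tau)(x'+\tau)}=\frac\pi2\int_{\mathbb R}x^{-1/2-\mathrm ir}\,(x')^{-1/2+\mathrm ir}\operatorname{sech}^2(\pi r)\,dr .$$

Let $M(\zeta)=\Phi C^{-\zeta}VC^\zeta$. Since $h\equiv1/2$, this identity yields

$$\mathcal D_C[VCV]=\frac\pi2\int_{\mathbb R}\big\|M(\tfrac12+\mathrm ir)\big\|_F^2\operatorname{sech}^2(\pi r)\,dr ,$$

where $\|\cdot\|_F$ is the Frobenius norm.

The function $\Gamma(\zeta)=\operatorname{tr}[M(\zeta)^2]$ is entire and bounded on the strip $|\operatorname{Re}\zeta|\le1/2$. Transposing inside the trace shows that it is even. Moreover, $|\Gamma(\zeta)|\le\|M(\zeta)\|_F^2$.

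Now consider the odd function

$$k(\zeta)=\frac{2\pi\tan(\pi\zeta/2)}{\sin^2(\pi\zeta)} .$$

Its only pole in the strip is a simple pole at 0, with residue 1. It decays exponentially as $|\operatorname{Im}\zeta|\to\infty$, and $|k(\frac12+\mathrm ir)|=2\pi\operatorname{sech}^2(\pi r)$. The residue theorem and parity give

$$\operatorname{tr}(\Phi V\Phi V)=\Gamma(0)=\frac1\pi\int_{\mathbb R}(\Gamma k)(\tfrac12+\mathrm ir)\,dr\le\frac4\pi\,\mathcal D_C[VCV].\qquad∎$$

### C.3 A little noise limits the damping

**Lemma 3.** *Let $\epsilon,\Theta>0$, and set*

$$\alpha:=1+\tfrac12\log\big[K(1+2\Theta/\epsilon)\big].$$

*For all $C\succ0$ and $V\succeq0$,*

$$\mathcal D_C\Big[-VC-CV+\frac\epsilon\rho VCV\Big]\ge-\alpha\operatorname{tr}(V\Phi^2)-\frac{\rho\|\Phi\|^2}\Theta\operatorname{rank}V .$$

*Proof.* Write $V=RR^T$, where $R$ has $\operatorname{rank}V$ columns. Multiplying $R$ on the right by an orthogonal matrix, we may assume that $R^TCR$ is diagonal. Both sides of the inequality then split into sums over the columns of $R$. It therefore suffices to treat $V=vv^T$.

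By Eq. 8, the left side equals $\sum_i\int_0^\infty2h(\tau/c_i)\chi_i(\tau)\,d\tau$, where

$$\chi_i=-2a_ib_i+\frac{\epsilon m}\rho a_i^2=-2a_i\psi_i+\Big(2\tau+\frac{\epsilon m}\rho\Big)a_i^2 .$$

The negative part $\chi_i^-=\max(-\chi_i,0)$ obeys two bounds:

$$\chi_i^-\le\frac{\psi_i^2}{2\tau+\epsilon m/\rho},\qquad\chi_i^-\le\frac{2|\psi_ib_i|}\tau . \tag{9}$$

The first comes from completing the square, and the second from $a_i=(\psi_i-b_i)/\tau$.

Put $\tau_1=\Theta m/\rho$. Because $2h\le1+\mathbf 1_{[1,K]}$, the left side of the claimed inequality is at least

$$-\sum_i\Big(\int_{c_i}^{Kc_i}+\int_0^{\tau_1}+\int_{\tau_1}^\infty\Big)\chi_i^-\,d\tau .$$

By the first bound in Eq. 9, the first two integrals, summed over $i$, total at most

$$\tfrac12|\psi|^2\log K+\tfrac12|\psi|^2\log(1+2\Theta/\epsilon).$$

For the third, $(c+\tau)^2\ge4c\tau$ implies $|b(\tau)|\le\|\Phi\|\sqrt{m/(4\tau)}$. The second bound in Eq. 9 then gives

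$$\sum_i\int_{\tau_1}^\infty\chi_i^-\,d\tau\le|\psi|\,\|\Phi\|\sqrt m\int_{\tau_1}^\infty\tau^{-3/2}d\tau=2|\psi|\,\|\Phi\|\sqrt{\rho/\Theta}\le|\psi|^2+\frac{\rho\|\Phi\|^2}\Theta .$$

Since $|\psi|^2=\operatorname{tr}(V\Phi^2)$, adding these estimates proves the lemma. ∎

### C.4 A necessary condition for stability

Let $0<\epsilon<1$ and $p_j=v_j^T\Phi v_j$. We use one of two parameter choices:

- For an asynchronous schedule, take any $K>1$ and $\beta=(K-1)/(K+1)$.
- For an arbitrary schedule, take $K=1$ and $\beta=\pi/4$.

Split each noise term in Eq. 2 into fractions $1-\epsilon$ and $\epsilon$. Apply Lemma 2 and Eq. 6 to the first fraction. Apply Lemma 3 to the second fraction together with the damping terms, using $\operatorname{rank}V_A\le|A|$. For almost every $t$,

$$\frac d{dt}F(C(t))\ge\sum_ju_j(t)\,\mu_j-2\gamma\operatorname{tr}\Phi^2,\qquad
\mu_j:=\frac{(1-\epsilon)\beta}\rho p_j^2-\alpha|\Phi v_j|^2-\frac{\rho\|\Phi\|^2}\Theta .$$

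The numbers $\mu_j$ are deterministic and independent of time. Integrating, and using Lemma 1 and Jensen's inequality, gives

$$\operatorname{tr}\Phi^2\,\log\mathbb E\operatorname{tr}C(t)\ge\sum_j\mu_j\,\mathbb E\int_0^tu_j\,dt'-2\gamma t\operatorname{tr}\Phi^2 .$$

Divide by $t$ and apply Eq. 1. With $H=W+\gamma I$, we conclude that stability at rate $\rho$ requires

$$\boxed{\ \frac{(1-\epsilon)\beta}\rho\sum_jp_j^2<\max(\alpha,2)\operatorname{tr}(H\Phi^2)+\frac{N\rho\|\Phi\|^2}\Theta\ } \tag{10}$$

for every nonzero symmetric $\Phi$.

### C.5 Proof of Theorem 3

Let $\Phi$ maximize Eq. 3. Its value and its first-order condition give

$$\sum_jp_j^2=2\rho_c\operatorname{tr}(H\Phi^2),\qquad\sum_jp_j\,v_jv_j^T=\rho_c(H\Phi+\Phi H).$$

Let $e$ be a unit eigenvector of $\Phi$ whose eigenvalue has modulus $\|\Phi\|$. The second identity implies

$$2\rho_c\|\Phi\|\,e^THe\le\max_j|p_j|\;e^TWe\le\max_j|p_j|\;e^THe .$$

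Since $H\succ0$, it follows that

$$\|\Phi\|^2\le\frac{\sum_jp_j^2}{4\rho_c^2}=\frac{\operatorname{tr}(H\Phi^2)}{2\rho_c}.$$

Let $\rho$ be any stable rate, and put $G=\rho_c/\rho$. Taking $\Theta=N$ in Eq. 10 gives

$$2(1-\epsilon)\beta\,G<\max(\alpha,2)+\frac1{2G}.$$

We may assume $G\ge1$. Set $\ell=\log N$ and $\epsilon=1/\ell$.

For an asynchronous schedule, take $K=\ell$. Then $\alpha=\frac12\ell+\log\ell+O(1)$ and $[(1-\epsilon)\beta]^{-1}=1+O(1/\ell)$. Hence $G\le\frac14\ell+\frac12\log\ell+O(1)$.

For an arbitrary schedule, $K=1$ and $\beta=\pi/4$. Then $\alpha=\frac12(\ell+\log\ell)+O(1)$, so $G\le\frac1\pi(\ell+\log\ell)+O(1)$.

Taking the infimum over stable rates proves both claims. ∎

### C.6 Proof of Theorem 4

Put $\bar\rho=\frac1{2N}\sum_qs_q^2/(s_q+\gamma)$ and choose $\Phi=WH^{-1}$. Then

$$\|\Phi\|\le1,\qquad\sum_jp_j=\operatorname{tr}(W\Phi)=2N\bar\rho,\qquad\operatorname{tr}(H\Phi^2)=2N\bar\rho .$$

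By Cauchy–Schwarz, $\sum_jp_j^2\ge4N\bar\rho^2$.

In Eq. 10, take $K=1$, $\beta=\pi/4$, $\epsilon=1/5$ and $\Theta=3/5$. Then $\alpha=1+\frac12\log7<2$. For any stable rate, $G=\bar\rho/\rho$ must therefore satisfy

$$\frac{4\pi}5\,G<4+\frac5{3G}.$$

If $G\ge2$, the left side exceeds 5 and the right side is at most $29/6$. Hence every stable rate exceeds $\bar\rho/2$. ∎
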